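\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\J}{\mathcal J}
\newcommand{\fa}{\mathfrak a}
\newcommand{\dt}{\,\mathrm dt}
\DeclareMathOperator{\re}{Re}

\title[Stabilization of the sabra shell model]{A short proof of local interior and $H^\infty$ feedback stabilization for the sabra shell model under the Hautus condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Biswas and Dharmatti stated that a steady state of the sabra shell model can be locally stabilized, at a prescribed exponential rate, by a finite dimensional Riccati feedback, and that an $H^\infty$ Riccati feedback stabilizes it under small disturbances. We give one short proof of both theorems. We assume that the bounded control operator satisfies the Hautus condition, which is absent from the original statements and which we show to be necessary. Both Riccati operators are obtained from the Riesz representation theorem on a space of adjoint trajectories, and the critical attenuation level is a Rayleigh quotient on that space. The proof does not split the system into stable and unstable parts, and it solves no preliminary control problem.
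\end{abstract}

\maketitle

\section{Introduction}

A shell model replaces all the Fourier modes of a velocity field in one band of wave numbers by a single complex variable. Only nearby bands interact, and the interaction conserves energy. The sabra model was proposed by L'vov et al.\ \cite{Lvov}, and its well-posedness and long time behaviour were analysed by Constantin, Levant and Titi \cite{CLT}. This paper concerns the stabilization theorems for this model due to Biswas and Dharmatti \cite{BD}.

\subsection{The shell model and the stabilization problems}
Let $k_n=k_0\lambda^n$ with $k_0>0$ and $\lambda>1$. The model reads
\begin{equation}\label{model}
u_n'=i\bigl(ak_{n+1}u_{n+2}\bar u_{n+1}+bk_nu_{n+1}\bar u_{n-1}-ck_{n-1}u_{n-1}u_{n-2}\bigr)-\nu k_n^2u_n+f_n
\end{equation}
for $n\ge1$. Here $u_{-1}=u_0=0$, $\nu>0$, and the real numbers $a,b,c$ have sum zero. One adds a control $B_1U$ and a disturbance $B_2w$ to the right side, where $B_1$ and $B_2$ are bounded operators on $\ell^2$. The first problem is to drive all nearby solutions to a given steady state at a rate $e^{-\beta t}$, by a feedback with finite dimensional range. The second is to find a stabilizing feedback which keeps the effect of $w$ below a given level $\gamma$.

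The usual solution of the first problem has several stages. One splits off the unstable spectrum, controls the resulting finite dimensional system, and then solves a linear-quadratic problem to obtain a Riccati operator. This is how Barbu and Triggiani \cite{BT} treat the Navier--Stokes equations, and \cite{BD} follows them. Badra and Takahashi \cite{BaT} develop the theory for general parabolic systems under the Hautus (or Fattorini) condition. When $B_1=I$, the energy method of Azouani and Titi \cite{AT} gives a stabilizing feedback at once (Remark \ref{nudge}), but it gives neither the Riccati feedback nor the critical value of $\gamma$.

For the second problem one starts from a stabilizing feedback, minimizes over $U$ for fixed $w$, studies the minimum as a function of $w$, maximizes it, and decouples the optimality system. This scheme is used for fluids in \cite{BS,DRT}, for the shell model in \cite{BD}, and for abstract parabolic systems, including unbounded control operators, by Marinoschi \cite{M1}. The direct operator approach of \cite{M2,M3} avoids the game, but assumes an accretive leading operator, Hilbert--Schmidt data and a nonnegative quadratic term. None of these need hold here.

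In the present paper both schemes are replaced by one construction. Let $\A$ be the linearized operator, and consider the quadratic form
\[
\fa(q,q)=\int_0^\infty\bigl(|{-q'}+\A^*q|^2+|B_1^*q|^2-\gamma^{-1}|B_2^*q|^2\bigr)\dt ,
\]
with no condition on $q(0)$. When it is coercive, it is a scalar product. If $p$ represents the functional $q\mapsto(x,q(0))$, then $x\mapsto p(0)$ solves the Riccati equation (Proposition \ref{riccati}). The reason is that duality turns the minimum over $U$ into a maximum over $q$, after which $w$ can be eliminated pointwise. A variant of the form without $B_2$ solves the first problem. Coercivity comes directly from the Hautus condition (Lemma \ref{key}), and each nonlinear theorem then follows from a differential inequality.

Several ingredients have earlier sources. Constructing controls by a Lax--Milgram problem for the adjoint state is the method of Fursikov and Imanuvilov \cite{FI} for null controllability. Reading off a Riccati operator from the initial adjoint state is the decoupling argument of Lions \cite{Lions}, also used in \cite{BD,M1}. In finite dimensions, Trentelman and Willems \cite{TW1,TW2} characterize solvability of the $H^\infty$ problem by dissipativity of a dual system. Inequality \eqref{weakobs} below is the weak observability inequality of Tr\'elat, Wang and Xu \cite{TWX}, and the use of the Riccati operator as a Lyapunov function follows \cite{BT,BD}. What we add is the direct route from the Hautus condition to both Riccati operators and to the critical level. Only standard linear semigroup and parabolic theory is used without proof.

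The statements of \cite{BD} need some corrections, which we make explicit.
\begin{enumerate}
\item They impose no condition on $B_1$ beyond boundedness, although the proof uses that a certain determinant is nonzero. Some condition is needed. The Hautus condition follows from that determinant condition (Remark \ref{compare}) and is necessary (Theorem \ref{main1}).
\item Because of the conjugates in \eqref{model}, the linearization is only real-linear. We work over $\mathbb R$ and assume nothing about multiplicities of eigenvalues.
\item We keep the shift by $\beta$ in the first Riccati equation and use consistent signs in the feedback laws. Uniqueness for the Riccati equations is understood among stabilizing solutions.
\end{enumerate}

Section 2 fixes the functional setting. Section 3 contains the construction and the internal stabilization results, which correspond to \cite[Theorems 3.8, 3.9]{BD}. Section 4 contains the robust stabilization results, which correspond to \cite[Theorems 4.10, 4.19, 4.21, 4.22]{BD}.

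\section{Functional setting}

We regard $H=\ell^2(\mathbb C)$ as a real Hilbert space, with $(u,v)=\re\sum u_n\bar v_n$ and norm $|\cdot|$. Let $\phi_n$ be the coordinate vectors, let $P_N$ be the projection onto the first $N$ coordinates, and put $(Au)_n=k_n^2u_n$. The space $V_s$ has scalar product $(u,v)_s=(A^{s/2}u,A^{s/2}v)$ and norm $|\cdot|_s$. We write $V=V_1$, $V'=V_{-1}$, $D(A)=V_2$ and $\|\cdot\|=|\cdot|_1$. The pairing of $V'$ with $V$ is $\langle\cdot,\cdot\rangle$. We abbreviate $L^2(0,\infty;X)$ to $L^2(X)$, and $\|\cdot\|_2$ is its norm when $X$ is $H$ or a space of controls.

As in \cite{CLT}, equation \eqref{model} becomes $u'+\nu Au+B(u,u)=f$, where
\[
B(u,v)_n=-i\bigl(ak_{n+1}v_{n+2}\bar u_{n+1}+bk_nv_{n+1}\bar u_{n-1}+ak_{n-1}u_{n-1}v_{n-2}+bk_{n-1}v_{n-1}u_{n-2}\bigr).
\]

\begin{lem}[\cite{CLT}]\label{Bprop}
The real-bilinear map $B$ satisfies $(B(v,v),v)=0$ for $v\in V$, and
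\[
|B(u,v)|\le C_B\min\{|u|\,\|v\|,\ \|u\|\,|v|\},\qquad |B(u,v)|_{-1}\le C_B|u|\,|v|.
\]
\end{lem}

\begin{proof}
Each term of $B(u,v)_n$ is bounded by $Ck_n|u_j||v_l|$ with $|j-n|,|l-n|\le2$, and $k_n,k_j,k_l$ are comparable. This gives the bounds. In $\sum_n iB(v,v)_n\bar v_n$, a shift of the index shows that the third and fourth sums are the conjugates of the first and second. Hence $\sum_n B(v,v)_n\bar v_n$ is purely imaginary.
\end{proof}

In particular, for every $R\in\cL(H)$ there is $C_R>0$ such that
\begin{equation}\label{cubic}
2|(B(v,v),Rv)|\le C_R|v|\,\|v\|^2,\qquad v\in V.
\end{equation}

We recall the linear theory that we need; see \cite{LM,Pazy}. Let $M=\nu A+K$ with $K\in\cL(H)$. The semigroup $e^{-tM}$ is analytic, and is compact for $t>0$. For $x\in H$ and $h\in L^2(0,T;V')$, the problem $v'+Mv=h$, $v(0)=x$ has a unique solution, and
\begin{equation}\label{lin}
\|v\|_{C([0,T];H)}+\|v\|_{L^2(0,T;V)}\le C_T\bigl(|x|+\|h\|_{L^2(0,T;V')}\bigr),
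\end{equation}
with $C_T$ nondecreasing in $T$. If $x\in V$ and $h\in L^2(0,T;H)$, then $v\in H^1(0,T;H)\cap L^2(0,T;D(A))$.

For $s\in\{0,1\}$ let
\[
W_s=\{q\in L^2(V_{2-s}):\ q'\in L^2(V_{-s})\}.
\]
Then $W_0\subset W_1$. Functions in $W_1$ are continuous in $H$, tend to zero at infinity, and may be integrated by parts against each other. If $x\in H$ and $h\in L^2(V')$, the solution of $v'+\nu Av=h$, $v(0)=x$ lies in $W_1$. We use on $W_s$ the Hilbert norm
\begin{equation}\label{norm}
\|q\|_{W_s}^2=\|{-q'}+\nu Aq\|^2_{L^2(V_{-s})}
=\|q'\|^2_{L^2(V_{-s})}+\nu^2\|q\|^2_{L^2(V_{2-s})}+\nu|q(0)|_{1-s}^2 .
\end{equation}
The second equality follows by expanding the square.

The next lemma covers all the closed loop systems below.

\begin{lem}\label{exist}
For $x\in H$ and $h\in L^2_{\rm loc}([0,\infty);H)$, the problem $v'+Mv+B(v,v)=h$, $v(0)=x$ has a unique solution in $C([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);V)$. It satisfies
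\begin{equation}\label{energy}
\frac{d}{dt}|v|^2+2\nu\|v\|^2=2(h-Kv,v).
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{Bprop}, $\|B(y,z)\|_{L^2(0,T;V')}\le C_B\sqrt T\sup|y|\sup|z|$. So \eqref{lin} and the contraction principle in $C([0,T];H)$ give a unique local solution, on an interval whose length depends only on bounds for $|x|$ and $\|h\|_{L^2(0,1;H)}$. Identity \eqref{energy} holds because $(B(v,v),v)=0$. With Gronwall's lemma it excludes blow-up.
\end{proof}

\section{Internal stabilization}

Fix $f\in V'$ and any steady state $u_e\in V$, that is, any solution of $\nu Au_e+B(u_e,u_e)=f$. Let $B_1\in\cL(H)$. By Lemma \ref{Bprop}, the operator $Lv=B(u_e,v)+B(v,u_e)$ is bounded on $H$. Put $\A=\nu A+L$. In terms of $v=u-u_e$, the controlled model $u'+\nu Au+B(u,u)=f+B_1U$ is
\begin{equation}\label{nl}
v'+\A v+B(v,v)=B_1U,\qquad v(0)=x:=u^0-u_e .
\end{equation}
Eigenvalues and eigenvectors always refer to the complexification of the real space $H$.

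\begin{defn}
Let $\beta\ge0$ and let $\mathcal U$ be a real Hilbert space. An operator $\cB\in\cL(\mathcal U,H)$ satisfies the \emph{Hautus condition} $(\mathrm H_\beta)$ if
\[
\A^*\varphi=\mu\varphi,\quad \re\mu\le\beta,\quad \cB^*\varphi=0\qquad\Longrightarrow\qquad\varphi=0 .
\]
\end{defn}

Every operator with dense range satisfies $(\mathrm H_\beta)$ for all $\beta$. From now on we write
\[
K=L-\beta I,\qquad M=\nu A+K=\A-\beta I,\qquad Dq=-q'+M^*q .
\]
Integration by parts gives
\begin{equation}\label{green}
\int_0^\infty\langle Dq,v\rangle\dt=(v(0),q(0))+\int_0^\infty\langle v'+Mv,q\rangle\dt,\qquad v,q\in W_1 .
\end{equation}

\begin{lem}\label{key}
If $\cB$ satisfies $(\mathrm H_\beta)$, then for $s\in\{0,1\}$
\[
\|q\|_{W_s}\le C\bigl(\|Dq\|_{L^2(V_{-s})}+\|\cB^*q\|_2\bigr),\qquad q\in W_s .
\]
\end{lem}

\begin{proof}
Let $S(t)=e^{-tM^*}$, and consider the closed invariant subspace
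\[
Z=\{y\in H:\ \cB^*S(t)y=0\text{ for all }t\ge0\}.
\]
Suppose that the compact operator $S(1)|_Z$ has an eigenvalue of modulus at least $1$. Its eigenspace is finite dimensional and invariant under the semigroup, so it contains an eigenvector $\varphi$ of $M^*$ whose eigenvalue has real part at most $0$. Since $\cB^*\varphi=0$, this contradicts $(\mathrm H_\beta)$. The spectral radius of $S(1)|_Z$ is therefore less than $1$, and we may fix $T\ge1$ with $|S(T)y|\le\frac14|y|$ on $Z$.

We claim that, for some $C$,
\begin{equation}\label{weakobs}
|S(T)y|\le\tfrac12|y|+C\|\cB^*S(\cdot)y\|_{L^2(0,T;\mathcal U)},\qquad y\in H.
\end{equation}
Otherwise take unit vectors $y_n$ violating this with $C=n$, and let $y$ be the weak limit of a subsequence. Then $\cB^*S(t)y=0$ on $[0,T]$, so $y\in Z$ by analyticity, and $|S(T)y|\le\frac14$. But $S(T)$ is compact, so $|S(T)y|\ge\frac12$. This proves the claim.

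Let $q\in W_s$ and $t\ge0$. By \eqref{lin} with time reversed,
\[
|q(t+T-\tau)-S(\tau)q(t+T)|\le C\|Dq\|_{L^2(t,t+T;V')},\qquad0\le\tau\le T .
\]
Hence \eqref{weakobs} with $y=q(t+T)$ gives
\[
|q(t)|\le\tfrac12|q(t+T)|+C\bigl(\|Dq\|_{L^2(t,t+T;V')}+\|\cB^*q\|_{L^2(t,t+T;\mathcal U)}\bigr).
\]
Take $L^2(0,\infty)$ norms in $t$ and absorb the first term on the right. We obtain
\[
\|q\|_2\le C\bigl(\|Dq\|_{L^2(V')}+\|\cB^*q\|_2\bigr).
\]
Finally, $\|q\|_{W_s}=\|Dq-K^*q\|_{L^2(V_{-s})}\le\|Dq\|_{L^2(V_{-s})}+C\|q\|_2$.
\end{proof}

The following proposition produces both Riccati operators. No sign is assumed for $G$.

\begin{prop}\label{riccati}
Let $s\in\{0,1\}$ and $G=G^*\in\cL(H)$. Suppose that the form
\[
\fa(p,q)=\int_0^\infty\bigl[(Dp,Dq)_{-s}+(Gp,q)\bigr]\dt
\]
is coercive on $W_s$. For $x\in H$ define $p_x\in W_s$ and $Rx\in H$ by
\begin{equation}\label{riesz}
\fa(p_x,q)=(x,q(0))\quad\text{for all }q\in W_s,\qquad Rx=p_x(0).
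\end{equation}
\begin{enumerate}
\item The function $z=A^{-s}Dp_x$ lies in $W_1$, and $z(t)=e^{-t(M+GR)}x$, $p_x=Rz$.
\item The operator $R$ is bounded, self-adjoint and nonnegative, and
\begin{equation}\label{are}
2(Mx,Rx)+(GRx,Rx)=|x|_s^2,\qquad x\in D(A).
\end{equation}
\item $R$ is the only bounded self-adjoint solution of \eqref{are} which is \emph{stabilizing}, in the sense that $e^{-t(M+GR)}\to0$ strongly as $t\to\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
The form $\fa$ is an equivalent scalar product on $W_s$, and $q\mapsto q(0)$ is bounded into $H$ by \eqref{norm}. So the Riesz theorem defines $p_x$, and $R\in\cL(H)$. Since $(x,Ry)=\fa(p_x,p_y)$, the operator $R$ is self-adjoint and nonnegative.

Write $p=p_x$. Then $z\in L^2(V_s)$, and \eqref{riesz} says that
\[
\int_0^\infty\bigl[\langle Dq,z\rangle+(Gp,q)\bigr]\dt=(x,q(0)).
\]
For $q=\chi(t)\phi_n$ with $\chi\in C^1_c([0,\infty);\mathbb C)$, this is the weak form of the $n$th coordinate of
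\[
z'+\nu Az=-Kz-Gp,\qquad z(0)=x .
\]
The right side is in $L^2(H)$, so $z\in W_1$.

The two equations $Dp=A^sz$ and $z'+Mz=-Gp$ are invariant under translation in time. Thus \eqref{green} gives, for every $\tau\ge0$,
\[
\fa(p(\tau+\cdot),q)=(z(\tau),q(0)),\qquad q\in W_s .
\]
This means that $p(\tau+\cdot)=p_{z(\tau)}$. Hence $p(\tau)=Rz(\tau)$, which proves (1). The choice $q=p(\tau+\cdot)$ gives
\[
(Rz(\tau),z(\tau))=\int_\tau^\infty\bigl[|z|_s^2+(GRz,Rz)\bigr]\dt .
\]
If $x\in D(A)$, then by (1) the function $z$ is $C^1$ in $H$ and continuous in $D(A)$. Differentiating at $\tau=0$ gives \eqref{are}.

Let $\tilde R$ be another stabilizing solution. For $x,y\in D(A)$ put $\tilde z(t)=e^{-t(M+G\tilde R)}y$. Subtracting the polarized forms of \eqref{are} for $R$ and $\tilde R$ shows that $((R-\tilde R)z,\tilde z)$ has derivative zero. It tends to zero at infinity, so $((R-\tilde R)x,y)=0$.
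\end{proof}

We shall use \eqref{are} in the following form. If $v'+Mv=h\in L^2(0,T;H)$ and $v(0)\in H$, then $(Rv,v)$ is absolutely continuous and
\begin{equation}\label{chain}
\frac d{dt}(Rv,v)=2(h,Rv)+(GRv,Rv)-|v|_s^2 .
\end{equation}
This is immediate for $v(0)\in V$, and the integrated identity extends to $v(0)\in H$ by \eqref{lin}. It applies to the solutions in Lemma \ref{exist}, since for them $B(v,v)\in L^2(0,T;H)$.

\subsection{Internal stabilization of the linearized system}
Given $\psi_1,\dots,\psi_m\in H$, define $\cB:\mathbb R^m\to H$ by $\cB\alpha=\sum_j\alpha_jB_1\psi_j$. We call the family $(\psi_j)$ \emph{admissible} if this operator satisfies $(\mathrm H_\beta)$.

\begin{thm}\label{linear1}
Let $\beta\ge0$ and let $B_1$ satisfy $(\mathrm H_\beta)$. Then the family $\{\phi_n,i\phi_n:n\le N\}$ is admissible for all large $N$. For every admissible family there are $R_0=R_0^*\in\cL(H)$ and $b_1,b_2>0$ such that
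\begin{gather}
b_1|x|^2\le(R_0x,x)\le b_2|x|^2,\qquad x\in H,\label{equiv}\\
2((\A-\beta I)x,R_0x)+\sum_{j=1}^m(B_1\psi_j,R_0x)^2=\|x\|^2,\qquad x\in D(A).\label{are0}
\end{gather}
The minimum of $\int_0^\infty e^{2\beta t}(\|v\|^2+|\alpha|^2)\dt$ subject to $v'+\A v=\cB\alpha$, $v(0)=x$ equals $(R_0x,x)$. It is attained by the feedback $\alpha=-\cB^*R_0v$, for which $|v(t)|\le Ce^{-\beta t}|x|$.
\end{thm}

\begin{proof}
If $\A^*\varphi=\mu\varphi$ and $|\varphi|=1$, then $|\mu-\nu\|\varphi\|^2|\le\|L\|_{\cL(H)}$. So the eigenvalues with $\re\mu\le\beta$ form a bounded set. Since the resolvent is compact, they are finitely many and their eigenspaces are finite dimensional. The operator $B_1^*$ is injective on each of these eigenspaces, and hence so is $P_NB_1^*$ for large $N$. This is the first assertion.

For an admissible family, Lemma \ref{key} allows us to apply Proposition \ref{riccati} with $s=1$ and $G=\cB\cB^*$. This gives $R_0$, equation \eqref{are0} and the upper bound in \eqref{equiv}. For the lower bound take $q=e^{-\nu tA}x$. Then $\|q\|_{W_1}^2=2\nu|x|^2$, and
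\[
|x|^4=\fa(p_x,q)^2\le\fa(p_x,p_x)\,\fa(q,q)\le C(R_0x,x)|x|^2 .
\]

If $v'+\A v=\cB\alpha+F$ and $Y=(R_0v,v)$, then \eqref{chain} reads
\begin{equation}\label{lyap}
Y'+2\beta Y+\|v\|^2+|\alpha|^2=|\alpha+\cB^*R_0v|^2+2(F,R_0v).
\end{equation}
Take $F=0$, multiply by $e^{2\beta t}$ and integrate. For the feedback we get the decay estimate and a finite cost. Whenever the cost is finite we have $e^{\beta t}v\in W_1$, so $e^{2\beta t}Y\to0$, and the cost equals $(R_0x,x)+\|e^{\beta t}(\alpha+\cB^*R_0v)\|_2^2$.
\end{proof}

\subsection{Internal stabilization of the nonlinear system}

\begin{thm}\label{main1}
Let $\beta\ge0$ and let $B_1$ satisfy $(\mathrm H_\beta)$. Take any admissible family, and let $R_0$ be as in Theorem \ref{linear1}. There are $\rho,C>0$ such that, for $|u^0-u_e|<\rho$, the solution of the shell model with the feedback
\begin{equation}\label{fb}
U=-\sum_{j=1}^m\bigl(B_1\psi_j,R_0(u-u_e)\bigr)\psi_j
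\end{equation}
satisfies
\[
|u(t)-u_e|\le Ce^{-\beta t}|u^0-u_e|,\qquad\int_0^\infty e^{2\beta t}\|u-u_e\|^2\dt\le C|u^0-u_e|^2 .
\]
Conversely, suppose that for some $\rho,C>0$ the second estimate can be achieved, for every $u^0$ with $|u^0-u_e|<\rho$, by some control $U\in L^2_{\rm loc}([0,\infty);H)$. Then $B_1$ satisfies $(\mathrm H_\beta)$.
\end{thm}

\begin{proof}
The closed loop system has a unique global solution by Lemma \ref{exist}. Use \eqref{lyap} with $\alpha=-\cB^*R_0v$ and $F=-B(v,v)$. By \eqref{cubic}, as long as $|v|\le r:=1/(2C_{R_0})$ we have $Y'+2\beta Y+\frac12\|v\|^2\le0$, and therefore
\[
b_1e^{2\beta t}|v(t)|^2+\frac12\int_0^te^{2\beta\tau}\|v\|^2\,\mathrm d\tau\le b_2|x|^2 .
\]
If $|x|<\rho:=r\sqrt{b_1/b_2}$, this prevents $|v|$ from reaching $r$. The estimate thus holds for all $t$.

For the converse, let $\A^*\varphi=\mu\varphi$ with $\re\mu\le\beta$ and $B_1^*\varphi=0$. Extend $(\cdot,\cdot)$ bilinearly to the complexification and put $\zeta=e^{\mu t}(v,\varphi)$. By \eqref{nl}, $\zeta'=-e^{\mu t}(B(v,v),\varphi)$, so $|\zeta'|\le Ce^{2\beta t}|v|^2$ by Lemma \ref{Bprop}. Since $\zeta\in L^2$ and $\zeta'\in L^1$, we have $\zeta\to0$. Hence
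\[
|(x,\varphi)|\le\int_0^\infty|\zeta'|\dt\le C|x|^2\qquad\text{for all }|x|<\rho,
\]
which forces $\varphi=0$.
\end{proof}

\begin{remark}\label{compare}
In \cite{BD} the control is a combination of eigenvectors $\varphi_1^*,\dots,\varphi_N^*$ spanning the eigenspaces of $\A^*$ with $\re\mu\le\beta$. The proof there uses that the matrix of Hermitian products of $B_1\varphi_j^*$ with $\varphi_l^*$ is invertible. In that case no nonzero vector in the span of the $\varphi_l^*$ is orthogonal to all the $B_1\varphi_j^*$. So the real and imaginary parts of the $\varphi_j^*$, taken in the complexification, form an admissible family, and \eqref{fb} is the real form of the feedback of \cite{BD}. Without a condition on $B_1$ the theorem fails: take $f=u_e=0$, $B_1=0$ and $\beta\ge\nu k_1^2$.
\end{remark}

\begin{remark}\label{nudge}
If $B_1=I$ and a Riccati feedback is not required, one can follow \cite{AT}. Take $U=-\sigma P_Nv$ with $\sigma=\|L\|_{\cL(H)}+\beta$ and $\nu k_{N+1}^2\ge2\sigma$. Then \eqref{energy} gives $\frac d{dt}|v|^2+2\beta|v|^2+\nu\|v\|^2\le0$ for initial data of any size.
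\end{remark}

\section{$H^\infty$ stabilization}

Throughout this section $B_1$ satisfies $(\mathrm H_0)$ and $B_2\in\cL(H)$. We take $\beta=0$ and $s=0$, so that $M=\A$. The proofs are unchanged if $B_1$ is replaced by the finite dimensional operator $\cB$ of an admissible family.

\subsection{Robust stabilization of the linearized system}
For $U,w\in L^2(H)$ and $\gamma>0$ consider
\begin{gather}
v'+\A v=B_1U+B_2w,\qquad v(0)=x,\label{linw}\\
\J(U,w)=\tfrac12\bigl(\|v\|_2^2+\|U\|_2^2-\gamma\|w\|_2^2\bigr),\qquad
\mathcal P(x)=\sup_w\inf_U\J(U,w).\notag
\end{gather}
The cost is $+\infty$ unless $v\in L^2(H)$. In that case $v'+\nu Av\in L^2(H)$, so $v\in W_1$. Define
\begin{equation}\label{gamma0}
\gamma_0=\sup_{0\ne q\in W_0}\frac{\|B_2^*q\|_2^2}{\|Dq\|_2^2+\|B_1^*q\|_2^2}.
\end{equation}
This number is finite by Lemma \ref{key}, and positive unless $B_2=0$. Put $G=B_1B_1^*-\gamma^{-1}B_2B_2^*$.

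\begin{thm}\label{linear2}
Let $B_1$ satisfy $(\mathrm H_0)$. If $0<\gamma<\gamma_0$, then $\mathcal P(x)=+\infty$ for every $x\in H$. If $\gamma>\gamma_0$, the following hold.
\begin{enumerate}
\item The Riccati equation
\[
2(\A x,Rx)+|B_1^*Rx|^2-\gamma^{-1}|B_2^*Rx|^2=|x|^2,\qquad x\in D(A),
\]
has a unique stabilizing solution $R=R^*\in\cL(H)$, and $R\ge0$.
\item For all $x\in H$ and $w\in L^2(H)$, the solution of \eqref{linw} with $U=-B_1^*Rv$ satisfies
\[
\|v\|_2^2+\|B_1^*Rv\|_2^2\le(Rx,x)+\gamma\|w\|_2^2 .
\]
\item $\mathcal P(x)=\frac12(Rx,x)$. With $z(t)=e^{-t(\A+GR)}x$, the unique maximizing disturbance is $\hat w=\gamma^{-1}B_2^*Rz$, and the unique minimizing control for $\hat w$ is $\hat U=-B_1^*Rz$.
\end{enumerate}
\end{thm}

\begin{proof}
The form of Proposition \ref{riccati} is now
\[
\fa(q,q)=\|Dq\|_2^2+\|B_1^*q\|_2^2-\gamma^{-1}\|B_2^*q\|_2^2 .
\]
Let $q\in W_0$, take $w=\gamma^{-1}B_2^*q$, and let $U$ have finite cost. By \eqref{green},
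\[
\int_0^\infty\bigl[(v,Dq)-(U,B_1^*q)\bigr]\dt=(x,q(0))+\gamma^{-1}\|B_2^*q\|_2^2 .
\]
Expanding the squares, we see that this is the same as
\begin{equation}\label{dual}
2\J(U,\gamma^{-1}B_2^*q)=2(x,q(0))-\fa(q,q)+\|v-Dq\|_2^2+\|U+B_1^*q\|_2^2 .
\end{equation}
If $\gamma<\gamma_0$, some $q$ has $\fa(q,q)<0$. Its large multiples in \eqref{dual} show that $\mathcal P(x)=+\infty$.

Let $\gamma>\gamma_0$. Then $\fa(q,q)\ge(1-\gamma_0/\gamma)(\|Dq\|_2^2+\|B_1^*q\|_2^2)$, so $\fa$ is coercive by Lemma \ref{key}. Proposition \ref{riccati} gives (1). It also shows that $z=Dp_x$ is the state produced by $\hat U=-B_1^*p_x$ and $\hat w=\gamma^{-1}B_2^*p_x$. So \eqref{dual} with $q=p_x$ shows that $2\J(\cdot,\hat w)$ has minimum $(Rx,x)$, attained only at $\hat U$.

If $v'+(\A+B_1B_1^*R)v=B_2w+F$, then \eqref{chain} reads
\begin{equation}\label{diss}
\frac d{dt}(Rv,v)+|v|^2+|B_1^*Rv|^2+\gamma|w-\gamma^{-1}B_2^*Rv|^2=\gamma|w|^2+2(F,Rv).
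\end{equation}
Take $F=0$ and integrate. Since $R\ge0$, we obtain (2), and also
\[
2\J(-B_1^*Rv,w)\le(Rx,x)-\gamma\|w-\gamma^{-1}B_2^*Rv\|_2^2 .
\]
Thus $\inf_U2\J(U,w)\le(Rx,x)$ for every $w$. Equality requires $w=\gamma^{-1}B_2^*Rv$, in which case $v=z$ and $w=\hat w$. This proves (3).
\end{proof}

The theorem shows that \eqref{gamma0} is the critical level of the max-min problem studied in \cite{BD}.

\subsection{Robust stabilization of the nonlinear system}
We now apply the same feedback to the disturbed shell model. For $v=u-u_e$ the closed loop system is
\begin{equation}\label{nlw}
v'+(\A+B_1B_1^*R)v+B(v,v)=B_2w,\qquad v(0)=x .
\end{equation}

\begin{thm}\label{main2}
Let $B_1$ satisfy $(\mathrm H_0)$, let $\gamma>\gamma_0$, and let $R$ be as in Theorem \ref{linear2}. There are $\delta_0,C>0$ such that, whenever $\delta:=|x|+\|w\|_2<\delta_0$, the unique solution of \eqref{nlw} satisfies
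\begin{gather}
\sup_{t\ge0}|v(t)|+\|v\|_{L^2(V)}\le C\delta,\label{small}\\
\|v\|_2^2+\|B_1^*Rv\|_2^2\le(Rx,x)+\gamma\|w\|_2^2+C\delta^3 .\label{gain}
\end{gather}
Moreover $v(t)\to0$ in $H$, and the convergence is exponential if $w=0$.
\end{thm}

\begin{proof}
Lemma \ref{exist} gives the solution. By \eqref{energy} there is a constant $\theta>0$ such that
\[
\frac d{dt}|v|^2+2\nu\|v\|^2\le\theta|v|^2+|w|^2 .
\]
Put $E=|v|^2+\theta(Rv,v)$, which is comparable to $|v|^2$. Add $\theta$ times \eqref{diss}, with $F=-B(v,v)$, and use \eqref{cubic}. As long as $|v|\le r:=\nu/(\theta C_R)$, we get
\begin{equation}\label{E}
E'+\nu\|v\|^2\le(1+\theta\gamma)|w|^2 .
\end{equation}
Hence $|v(t)|^2+\nu\int_0^t\|v\|^2\,\mathrm d\tau\le\Lambda^2\delta^2$, where $\Lambda^2=1+\theta\max\{\|R\|_{\cL(H)},\gamma\}$. If $\delta<\delta_0:=r/\Lambda$, then $|v|$ never reaches $r$, and \eqref{small} follows.

Now integrate \eqref{diss}. Its last term contributes at most $C_R\sup|v|\,\|v\|_{L^2(V)}^2\le C\delta^3$, which gives \eqref{gain}. By \eqref{small} and the equation, $v\in W_1$, so $v(t)\to0$. If $w=0$, then \eqref{E} gives $E'\le-\eta E$ for some $\eta>0$.
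\end{proof}

\begin{remark}
When the term $B(v,v)$ is dropped, \eqref{E} holds with no smallness assumption. So $e^{-t(\A+B_1B_1^*R)}$ is exponentially stable. Also, \eqref{small} with $w=0$ implies $(\mathrm H_0)$, by the converse part of Theorem \ref{main1}. The hypothesis on $B_1$ therefore cannot be weakened.
\end{remark}

\begin{remark}
In \cite{BD} the smallness condition is written as $\delta\le\pi(\kappa)$ with $0<\kappa<\kappa_0$. The conclusions there are that both norms in \eqref{small} are at most $\kappa$, and that the remainder in \eqref{gain} is a specified multiple of $\kappa^3$. Both follow by taking $\pi(\kappa)=\varepsilon\kappa$ with $\varepsilon$ small and $\kappa_0=\delta_0/\varepsilon$. Furthermore $\delta^3\le2\delta(|x|^2+\|w\|_2^2)$. So for every $\gamma'>\gamma$ and all sufficiently small data, \eqref{gain} gives a bound with no remainder:
\[
\|v\|_2^2+\|B_1^*Rv\|_2^2\le C|x|^2+\gamma'\|w\|_2^2 .
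\]
\end{remark}

\begin{thebibliography}{99}

\bibitem{AT} A. Azouani and E. S. Titi, Feedback control of nonlinear dissipative systems by finite determining parameters -- a reaction-diffusion paradigm, \emph{Evol. Equ. Control Theory} 3 (2014), 579--594.

\bibitem{BaT} M. Badra and T. Takahashi, On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems, \emph{ESAIM Control Optim. Calc. Var.} 20 (2014), 924--956.

\bibitem{BS} V. Barbu and S. S. Sritharan, $H^\infty$-control theory of fluid dynamics, \emph{Proc. R. Soc. Lond. A} 454 (1998), 3009--3033.

\bibitem{BT} V. Barbu and R. Triggiani, Internal stabilization of Navier--Stokes equations with finite-dimensional controllers, \emph{Indiana Univ. Math. J.} 53 (2004), 1443--1494.

\bibitem{BD} T. Biswas and S. Dharmatti, Interior and $H^\infty$ feedback stabilization for sabra shell model of turbulence, arXiv:1911.07507 (2019).

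\bibitem{CLT} P. Constantin, B. Levant and E. S. Titi, Analytic study of shell models of turbulence, \emph{Phys. D} 219 (2006), 120--141.

\bibitem{DRT} S. Dharmatti, J.-P. Raymond and L. Thevenet, $H^\infty$ feedback boundary stabilization of the two-dimensional Navier--Stokes equations, \emph{SIAM J. Control Optim.} 49 (2011), 2318--2348.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{Lions} J.-L. Lions, \emph{Optimal Control of Systems Governed by Partial Differential Equations}, Springer, 1971.

\bibitem{LM} J.-L. Lions and E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vols. I and II, Springer, 1972.

\bibitem{Lvov} V. S. L'vov, E. Podivilov, A. Pomyalov, I. Procaccia and D. Vandembroucq, Improved shell model of turbulence, \emph{Phys. Rev. E} 58 (1998), 1811--1822.

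\bibitem{M1} G. Marinoschi, The $H^\infty$-control problem for parabolic systems with singular Hardy potentials, arXiv:2302.01149 (2023).

\bibitem{M2} G. Marinoschi, An operatorial approach of the well-posedness of an algebraic Riccati equation, arXiv:2507.20171 (2025).

\bibitem{M3} G. Marinoschi, Approximating technique for the solution to the $H^\infty$-optimal control problem, arXiv:2611.27520 (2026).

\bibitem{Pazy} A. Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}, Springer, 1983.

\bibitem{TWX} E. Tr\'elat, G. Wang and Y. Xu, Characterization by observability inequalities of controllability and stabilization properties, \emph{Pure Appl. Anal.} 2 (2020), 93--122.

\bibitem{TW1} H. L. Trentelman and J. C. Willems, $H_\infty$ control in a behavioral context: the full information case, \emph{IEEE Trans. Automat. Control} 44 (1999), 521--536.

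\bibitem{TW2} H. L. Trentelman and J. C. Willems, Synthesis of dissipative systems using quadratic differential forms: Part II, \emph{IEEE Trans. Automat. Control} 47 (2002), 70--86.

\end{thebibliography}

\end{document}
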